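# How Much Is Real-Time Monitoring Worth? Sharp Bounds for Industrial Vending Machines with Poisson Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Industrial vending machines report their stock continuously, so a supplier can replace a fixed delivery cycle with state-dependent triggers. We ask how much this can save. We use the model of Sindermann, Gel, and Erkip, which has independent Poisson demands, lost sales, a constant lead time, and a cost $A$ per delivery that refills every item. If no unit stockout cost exceeds $\bar b$, the optimal trigger policy saves at most the fraction $\gamma\sqrt{\bar b/A}$ of the cost of the best fixed cycle, where $\gamma=0.6363\ldots$. The bound does not depend on the number of items, demand rates, capacities, or lead time. The constant is best possible, since a single item attains it as $A/\bar b\to\infty$. We also show that the saving per unit time is at most half of the largest jump that one demand can cause in the trigger index, and that one half is best possible. When some items are already monitored, both bounds hold with the maximum taken over the remaining items only.

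*Key words:* value of information; industrial vending machines; joint replenishment; optimal stopping; fixed cycle policies

## 1. Introduction

Industrial vending machines (IVMs) hold tools and consumables at a customer's plant and report each withdrawal to the distributor. Acting on these reports has a price. A fixed schedule can be staffed and routed in advance, whereas a trigger policy calls for a truck at unpredictable times. A distributor therefore needs to know what the reports are worth before reorganizing around them.

Sindermann, Gel, and Erkip (2025), hereafter SGE, characterize the best policy of each kind and compare the two by experiment. On their random instances, the average excess cost of the best fixed cycle falls from 9.79% with two items to 3.55% with six. In their case study, which has 316 item-device combinations, triggers save between 4.1% and 22.9%. Their exact methods take time exponential in the number of items, so the true gap is not known for large machines.

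We ask what determines this gap. Every additional item brings another stream of data, which suggests that large machines have the most to gain. We prove that, in the worst case and to leading order, a machine with any number of items gains no more than a machine with one. The fraction saved is limited by the ratio of two prices.

### 1.1. Technical Contributions:

All results concern the model of Section 3, in which demands are independent Poisson processes.

**1.1.1. Relative Value of Monitoring:** Let $\alpha^*$ be the optimal long-run average cost, $C_F^*$ the cost of the best fixed cycle, and $\bar b$ the largest unit stockout cost. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Theorem 1 gives

$$\frac{C_F^*-\alpha^*}{C_F^*}\le \gamma\sqrt{\frac{\bar b}{A}},\qquad \gamma=\max_{z\in\mathbb R}\frac{\varphi(z)}{\sqrt{\Phi(z)}}=0.6363\ldots \tag{1}$$

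For each fixed lead time, single-item instances match the right side up to $O(\bar b/A)$ as $A/\bar b\to\infty$.

**1.1.2. Absolute Value of Monitoring:** The optimal policy orders when an additive index $\hat g$ of the stock levels exceeds $\alpha^*$. Theorem 2 shows that $C_F^*-\alpha^*$ is at most half of the largest jump of $\hat g$, and this factor cannot be reduced. The bound is useful for expensive, slow-moving items, for which (1) is weak.

**1.1.3. Partial Monitoring and a Certified Trigger Level:** Both theorems allow an arbitrary set of items to be monitored already. They therefore identify items that can be left unmonitored at a small total loss, however many there are. They also give guarantees for the trigger level $C_F^*$, which is easy to compute. By contrast, the two approximate levels of SGE can lose an unbounded factor on instances with zero lead time.

### 1.2. Organization

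Section 2 discusses related work and Section 3 states the model. Sections 4 and 5 give the relative and absolute bounds. Section 6 draws consequences for implementation, and Section 7 concludes. All proofs are in the Electronic Companion.

## 2. Literature Review

*Literature on vending machines:* SGE prove that an index rule is optimal and derive the equation for the best cycle length. They note that $\alpha^*\le C_F^*$, but give no inequality in the other direction. Ketzenberg et al. (2013) study the value of remote inventory information for retail vending machines, analytically under restrictive demand assumptions and otherwise by experiment. We know of no earlier bound on the gap in this model that is uniform in the number of items and their demand rates.

*Relevant inventory and maintenance literature:* The closest analytical results concern shipment consolidation. Take one Poisson stream with waiting cost $w$ per order and unit time. Dispatching every $q$ orders incurs waiting cost at rate $w(q-1)/2$, while periodic dispatch at the same frequency incurs $wq/2$ (see Çetinkaya et al. 2006). Theorem 2 shows that this half-jump difference survives as an upper bound for many heterogeneous streams with nonlinear stockout costs.

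Wei et al. (2019) compare state-dependent and periodic clearing for several inputs with linear waiting costs. With unit capacities and identical items, our model is related to group maintenance (Assaf and Shanthikumar 1987). Hu (2026) proves constant-factor guarantees for base-stock and $(r,Q)$ policies in a single-item lost-sales system. There, both the simple policy and its benchmark observe the stock.

*Probabilistic tools:* Lemma 1 is the standard treatment of an average-cost problem as a monotone stopping problem (Aven and Bergman 1986; see Christensen and Irle 2020 for sums of monotone problems). Lemma 2 uses a Brownian martingale familiar from Gaussian isoperimetry (Barthe and Maurey 2000, Eldan 2015). Lemma 3 applies the one-dimensional inequality of Bakry and Ledoux (1996) after a square-root transformation and after the cube-root transformation of Wilson and Hilferty (1931). The maximization defining $\gamma$ also underlies the "27 percent rule" for grouping normal data (Cox 1957).

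## 3. Problem Description

The machine stocks the items in $\mathcal J=\{1,\dots,J\}$. Item $j$ has integer capacity $Q_j\ge1$, and each unit of its unmet demand is lost at cost $b_j>0$. A delivery costs $A>0$ and arrives $\tau\ge0$ time units after it is ordered. There are no holding costs.

**Assumption 1.** *The demand processes $D_j$ are independent Poisson processes with rates $\lambda_j>0$. Each delivery fills all items to capacity, and at most one order is outstanding.*

The supplier observes the demands for a set $\mathcal M\subseteq\mathcal J$ of *monitored* items. Let $\mathcal N=\mathcal J\setminus\mathcal M$. Time is measured from the latest delivery. An *$\mathcal M$-policy* is an ordering time $\sigma$, applied anew in every cycle, that is a stopping time for the monitored demands and satisfies $0<\tau+\mathbb E\sigma<\infty$. Its average cost is

$$c(\sigma)=\frac{A+\sum_j b_j\,\mathbb E\,(D_j(\sigma+\tau)-Q_j)^+}{\tau+\mathbb E\sigma}.$$

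Let $\alpha_{\mathcal M}$ be the infimum of $c(\sigma)$ over $\mathcal M$-policies. Full monitoring gives $\alpha^*=\alpha_{\mathcal J}$. No monitoring gives

$$C_F^*=\alpha_\emptyset=\inf_{T\ge\tau,\;T>0}C_F(T),\qquad C_F(T)=\frac{A+\sum_jb_j\,\mathbb E(D_j(T)-Q_j)^+}{T}.$$

If $A<\sum_jb_jQ_j$, SGE (Theorem 4 and its proof) show that $C_F$ decreases up to the unique root $T^*$ of

$$\sum_j b_jQ_j\,P(D_j(T^*)\ge Q_j+1)=A \tag{2}$$

and increases afterwards. In that case $C_F^*=C_F(\max\{T^*,\tau\})$.

Item $j$ sells out at the time $\xi_j$ of its $Q_j$th demand, and from then on it generates expected cost at rate $w_j=\lambda_jb_j$. Let $F_j$ be the distribution function of $\xi_j$. The index of SGE is $\hat g(\boldsymbol i)=\sum_j\hat g_j(i_j)$, where $\hat g_j(i)=w_jP(D_j(\tau)\ge i)$. For $\mathcal K\subseteq\mathcal J$, define

$$S_{\mathcal K}(t)=\sum_{j\in\mathcal K}w_j\mathbf 1\{\xi_j\le t\},\qquad m_{\mathcal K}(t)=\mathbb E S_{\mathcal K}(t),\qquad Y_{\mathcal K}(s)=\sum_{j\in\mathcal K}\hat g_j(Q_j-D_j(s)).$$

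Thus $Y_{\mathcal K}(s)$ is the conditional expectation of $S_{\mathcal K}(s+\tau)$ given the demands up to time $s$.

## 4. Relative Value of Monitoring: Analysis and Sharpness

We first express each optimal cost through a value function. We then compare the value functions for partial and full monitoring.

### 4.1. Stopping-Rule Formulation

At time $s$, the supplier's forecast of the stockout cost rate one lead time ahead is

$$R_{\mathcal M}(s)=Y_{\mathcal M}(s)+m_{\mathcal N}(s+\tau).$$

This process is nonnegative and nondecreasing. For $\alpha\ge0$, put

$$V_{\mathcal M}(\alpha)=\alpha\tau+\int_0^\infty\mathbb E\,(\alpha-R_{\mathcal M}(s))^+\,ds,\qquad G_0=A+\int_0^\tau m_{\mathcal J}(t)\,dt.$$

**Lemma 1.** *For every $\mathcal M$ and $\alpha\ge0$:*

*(i) $\alpha\le\alpha_{\mathcal M}$ if and only if $V_{\mathcal M}(\alpha)\le G_0$.*

*(ii) $V_{\mathcal M}(\theta\alpha)\le\theta V_{\mathcal M}(\alpha)$ for $0<\theta\le1$.*

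*(iii) If $\alpha_{\mathcal M}\le\alpha<\sum_jw_j$, then $\sigma_\alpha=\inf\{s:R_{\mathcal M}(s)>\alpha\}$ is an $\mathcal M$-policy with $c(\sigma_\alpha)\le\alpha$.*

Under full monitoring, $\sigma_\alpha$ is the trigger policy that SGE denote by $\mu_\alpha$. The proofs for this section are in EC.2.

### 4.2. Gaussian Interpolation

For $t>0$, let $z_j(t)=\Phi^{-1}(F_j(t))$, so that $z_j(\xi_j)$ is standard normal. We reveal these normal variables gradually. The value gained at each instant is governed by the ratio of the variance released to the slope of the forecast. Both are sums over items, so their ratio is bounded by the largest ratio for a single item. This is why the number of items disappears.

**Lemma 2.** *Let $\beta>0$, $0\le\delta_1\le\beta$, and $\delta_2\ge0$. Suppose that for all $j\in\mathcal N$, $t>0$, and $\zeta\in\mathbb R$,*

$$w_j\Phi(\zeta)\le\beta\quad\Longrightarrow\quad \frac{w_j\varphi(\zeta)}{z_j'(t)}\le\delta_1t+\delta_2. \tag{3}$$

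*Then $V_{\mathcal J}(\beta-\delta_1)\le V_{\mathcal M}(\beta)+\delta_2$.*

The quantity $1/z_j'(t)$ acts as a local standard deviation of the sell-out time. The next lemma bounds it for every capacity, including $Q_j=1$.

**Lemma 3.** *For every $j$ and $t>0$,*

$$\frac1{z_j'(t)}\le\sqrt{\frac t{\lambda_j}}\;\min\left\{\sqrt2,\ \Big(\frac{\lambda_jt}{Q_j-1/3}\Big)^{1/6}\right\}.$$

### 4.3. A Square-Root Law

**Theorem 1.** *Under Assumption 1, let $\mathcal N\neq\emptyset$, $\bar b=\max_{j\in\mathcal N}b_j$, and $\varepsilon=\gamma\sqrt{\bar b/A}$. Then*

$$0\le\alpha_{\mathcal M}-\alpha^*\le\varepsilon\,\alpha_{\mathcal M}.$$

*If $\varepsilon<3/2$, the stronger inequality $\alpha^*\ge(1-\varepsilon/3)(1-2\varepsilon/3)\,\alpha_{\mathcal M}$ holds.*

The choice $\mathcal M=\emptyset$ gives (1). The next result shows that its leading term is exact.

**Proposition 1.** *Fix $\tau\ge0$ and $J\ge1$. Over all $J$-item instances with lead time $\tau$ and $A/\max_jb_j=a$,*

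$$\sup\frac{C_F^*-\alpha^*}{C_F^*}=\frac{\gamma}{\sqrt a}+O\Big(\frac1a\Big)\qquad\text{as }a\to\infty.$$

The lower bound comes from one item for which a delivery costs about 27% of the stockout value $bQ$ of a full load.

Independence is essential to Theorem 1. If this item is split into many cheap parts that are always requested together, the saving is unchanged while $\bar b$ tends to zero.

## 5. Absolute Value of Monitoring

One expensive item can make $\varepsilon$ large even if it is rarely requested. Our second bound accounts for demand rates. The largest increase in $\hat g$ that one demand for item $j$ can cause is

$$\Delta_j=\lambda_jb_j\max_{0\le k<Q_j}P(D_j(\tau)=k).$$

**Theorem 2.** *Under Assumption 1, if $\mathcal N\ne\emptyset$, then*

$$0\le\alpha_{\mathcal M}-\alpha^*\le\tfrac12\max_{j\in\mathcal N}\Delta_j .$$

In particular, $C_F^*-\alpha^*\le\frac12\max_j\lambda_jb_j$. Monitoring the entire machine is worth at most half of what it would cost to leave the item with the largest $\lambda_jb_j$ permanently empty.

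**Proposition 2.** *Over all instances with $\tau=0$, the supremum of $(C_F^*-\alpha^*)/\max_j\Delta_j$ equals $1/2$.*

Both proofs are in EC.3.

## 6. Implications for Implementation

Theorems 1 and 2 place $\alpha^*$ in an interval that can be computed from the scalar equation (2). The upper endpoint of that interval can serve as a trigger level.

**Corollary 1.** *Suppose that $A<\sum_jb_jQ_j$ and $\varepsilon=\gamma\sqrt{\max_jb_j/A}<1$. The policy that orders when $\hat g$ exceeds $C_F^*$ has cost at most*

$$C_F^*\le\min\Big\{\frac{\alpha^*}{1-\varepsilon},\ \alpha^*+\tfrac12\max_j\Delta_j\Big\}.$$

SGE propose two other levels, $\alpha_G$ and $\alpha_{\hat g}$, obtained by evaluating costs at expected inventory levels. These are very accurate in their experiments, but they have no guarantee that is uniform in the number of items.

**Proposition 3.** *Let $\tau=0$ and $Q_j=\lambda_j=b_j=1$ for all $j$. Let $A$ be a positive integer and $J>A+1$. Then $\mu_{\alpha_G}$ and $\mu_{\alpha_{\hat g}}$ each cost at least $(J-A)/2$, whereas $C_F^*\le\sqrt{2AJ}$.*

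The proofs are in EC.4. Evaluating Theorem 1 gives two practical statements under Assumption 1.

**Observation 1.** *If a delivery costs at least 10, 25, or 100 times the largest unit stockout cost, triggers save at most 19.3%, 12.4%, or 6.3%, respectively, of the cost of the best fixed cycle.*

**Observation 2.** *Suppose that every item with $b_j>A/41$ is monitored and that this information is used optimally. Monitoring all remaining items then lowers the cost by less than 10%, whatever their number and total sales.*

## 7. Conclusions and Future Work

With independent Poisson demands, the value of monitoring a group of items is bounded by a quantity that depends on only one of them. In relative terms, this is the item with the highest unit stockout cost. In absolute terms, it is the item that moves the index the most. Neither constant can be improved.

Three questions remain open. First, we determine the worst relative saving only up to $O(\bar b/A)$, and we do not know whether a single item is exactly extremal at each value of $A/\bar b$. Second, our extremal instances have lead times that are short relative to the cycle, so longer lead times may allow smaller constants. Third, SGE observe batched demand in their data, so our bounds do not apply directly to their case study. An extension to compound Poisson demand would show how much batching adds to the value of monitoring.

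---

# E-Companion: Proofs and Additional Details

## EC.1. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal M,\ \mathcal N$ | Monitored and unmonitored items |
| $\xi_j,\ F_j,\ z_j$ | Sell-out time, its distribution function, and $\Phi^{-1}\circ F_j$ |
| $w_j$ | Cost rate $\lambda_jb_j$ of an empty item |
| $S_{\mathcal K},\ m_{\mathcal K},\ Y_{\mathcal K}$ | Stockout cost rate of $\mathcal K$, its mean, and its forecast one lead time ahead |
| $G_0$ | Expected cost of a cycle in which the order is placed at once |
| $V_{\mathcal M}$ | Value function of Section 4.1 |
| $\boldsymbol i^{-j}$ | Inventory vector $\boldsymbol i$ with coordinate $j$ reduced by one |

## EC.2. Proofs for the Relative Value of Monitoring

### EC.2.1. Supporting Results

**Proof of Lemma 1.** Lost sales of item $j$ occur at rate $\lambda_j$ after time $\xi_j$. By Poisson compensation, the expected cycle cost of an $\mathcal M$-policy $\sigma$ is

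$$A+\mathbb E\int_0^{\sigma+\tau}S_{\mathcal J}(t)\,dt=G_0+\mathbb E\int_0^\sigma R_{\mathcal M}(s)\,ds .$$

The equality holds because the monitored demands up to time $s$ determine the event $\{\sigma>s\}$, and $R_{\mathcal M}(s)$ is the conditional mean of $S_{\mathcal J}(s+\tau)$ given those demands. Therefore

$$(\tau+\mathbb E\sigma)(c(\sigma)-\alpha)=G_0-H(\sigma),\qquad H(\sigma)=\alpha\tau+\mathbb E\int_0^\sigma(\alpha-R_{\mathcal M}(s))\,ds. \tag{EC.1}$$

We always have $H(\sigma)\le V_{\mathcal M}(\alpha)$. Since $R_{\mathcal M}$ is nondecreasing, $H(\sigma_\alpha\wedge K)$ increases to $V_{\mathcal M}(\alpha)$ as $K\to\infty$. For $K>0$, the time $\sigma_\alpha\wedge K$ is a policy unless $\tau=0$ and $\sigma_\alpha=0$ almost surely, in which case $V_{\mathcal M}(\alpha)=0$. This proves (i).

Part (ii) follows from $(\theta\alpha-R)^+\le\theta(\alpha-R)^+$ for $R\ge0$.

For (iii), take $\alpha<\alpha'<\sum_jw_j$. We have $R_{\mathcal M}(s)>\alpha'$ once $s$ exceeds both $\max_j\xi_j$ and a suitable constant. Hence $\sigma_{\alpha'}$, and with it $\sigma_\alpha$, has finite mean, and $V_{\mathcal M}(\alpha')<\infty$. Part (i) gives $V_{\mathcal M}(\alpha')>G_0$. Letting $\alpha'\downarrow\alpha$ and using dominated convergence, we obtain $H(\sigma_\alpha)=V_{\mathcal M}(\alpha)\ge G_0>0$. Thus $\sigma_\alpha$ is a policy, and (EC.1) gives $c(\sigma_\alpha)\le\alpha$. ∎

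We next prove the comparison between partial and full monitoring.

**Proof of Lemma 2.** Write $\ell(t)=\delta_1t+\delta_2$ and $\alpha=\beta-\delta_1$. Fix $\tau<t_1<t_2<\infty$ and a deterministic, nonnegative, nondecreasing function $d$ on $[t_1,t_2]$. We first show that

$$\int_{t_1}^{t_2}\mathbb E\,(\alpha-d(t)-S_{\mathcal N}(t))^+dt\le\int_{t_1}^{t_2}(\beta-d(t)-m_{\mathcal N}(t))^+dt+\ell(t_1). \tag{EC.2}$$

*Step 1: Smoothing.* Both integrals are Lipschitz in $d$ with respect to the $L^1$ norm. We may therefore assume that $d$ is continuously differentiable, with $d\ge0$ and $d'\ge0$.

Let $\psi$ be a convex $C^2$ function that vanishes on $(-\infty,0]$, satisfies $0\le\psi'\le1$, and has bounded second derivative. Such functions approximate $x^+$ uniformly. It suffices to prove (EC.2) with $\psi$ in place of the positive part.

*Step 2: Interpolation.* Let $W_j$, $j\in\mathcal N$, be independent standard Brownian motions. For $0\le u<1$, put $r=\sqrt{1-u}$ and

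$$\zeta_j(u,t)=\frac{z_j(t)-W_j(u)}{r},\qquad X(u,t)=\alpha+\delta_1r-d(t)-\sum_{j\in\mathcal N}w_j\Phi(\zeta_j(u,t)).$$

For fixed $t$, the process $\Phi(\zeta_j(u,t))=P(W_j(1)\le z_j(t)\mid W_j(u))$ is a martingale in $u$ with differential $-r^{-1}\varphi(\zeta_j)\,dW_j$. It starts at $F_j(t)$ and converges almost surely to $\mathbf 1\{W_j(1)\le z_j(t)\}$ as $u\uparrow1$.

Thus $X(0,t)=\beta-d(t)-m_{\mathcal N}(t)$, and the limit of $X(u,t)$ has the law of $\alpha-d(t)-S_{\mathcal N}(t)$. Itô's formula gives

$$\frac{\partial}{\partial u}\mathbb E\psi(X)=\mathbb E\Big[-\frac{\delta_1}{2r}\psi'(X)+\frac{\psi''(X)}{2r^2}\sum_{j\in\mathcal N}w_j^2\varphi(\zeta_j)^2\Big]. \tag{EC.3}$$

*Step 3: Bounding the variance by the slope.* Suppose that $\psi''(X)>0$. Then $X>0$, so $w_j\Phi(\zeta_j)\le\beta$ for every $j\in\mathcal N$. By (3) and $d'\ge0$,

$$\sum_{j\in\mathcal N}w_j^2\varphi(\zeta_j)^2\le\ell(t)\sum_{j\in\mathcal N}w_j\varphi(\zeta_j)z_j'(t)\le-r\,\ell(t)\,\frac{\partial X}{\partial t}.$$

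Substituting into (EC.3) and using $\ell'=\delta_1$, we obtain

$$\frac{\partial}{\partial u}\mathbb E\psi(X)\le-\frac1{2r}\,\mathbb E\,\frac{\partial}{\partial t}\big[\ell(t)\psi'(X)\big].$$

Because $0\le\psi'\le1$, the integral of the right side over $[t_1,t_2]$ is at most $\ell(t_1)/(2r)$. All integrands are bounded when $u$ stays away from 1, so the order of integration can be exchanged. Since $\int_0^1du/(2r)=1$, integrating in $u$ and applying bounded convergence proves (EC.2).

*Step 4: Restoring the monitored items.* Condition on the monitored demand processes, which are independent of $S_{\mathcal N}$. Apply (EC.2) with $d(t)=Y_{\mathcal M}(t-\tau)$, take expectations, and let $t_1\downarrow\tau$ and $t_2\uparrow\infty$. This gives

$$\int_0^\infty\mathbb E\,(\alpha-Y_{\mathcal M}(s)-S_{\mathcal N}(s+\tau))^+ds\le\int_0^\infty\mathbb E\,(\beta-R_{\mathcal M}(s))^+ds+\delta_1\tau+\delta_2.$$

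By Jensen's inequality, conditional on all demands up to time $s$, the left integrand is at least $\mathbb E(\alpha-Y_{\mathcal J}(s))^+$. Adding $\alpha\tau$ to both sides yields $V_{\mathcal J}(\alpha)\le V_{\mathcal M}(\beta)+\delta_2$. ∎

The last supporting result concerns only the gamma distribution.

**Proof of Lemma 3.** Let $p=e^{-U}$ be a smooth density on $(0,\infty)$ that tends to zero at both ends, and let $F$ be its distribution function. Suppose that $U''\ge k^2$ for some $k>0$. We claim that

$$\frac{d}{dy}\Phi^{-1}(F(y))\ge k. \tag{EC.4}$$

Set $h=p\circ F^{-1}$ and $h_0=k\,\varphi\circ\Phi^{-1}$. Both are positive on $(0,1)$ and tend to zero at its endpoints. Differentiation gives $hh''=-U''\circ F^{-1}\le-k^2$ and $h_0h_0''=-k^2$.

If $h-h_0$ were negative somewhere, it would have a negative interior minimum. At that point $h''\le-k^2/h<-k^2/h_0=h_0''$, which is impossible at a minimum. Hence $h\ge h_0$, which is (EC.4).

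We apply the claim twice, writing $q=Q_j-1/3$.

The variable $(\lambda_j\xi_j)^{1/2}$ has density proportional to $y^{2Q_j-1}e^{-y^2}$, so $U''\ge2$. By the chain rule,

$$z_j'(t)\ge\sqrt2\,\frac{d}{dt}(\lambda_jt)^{1/2}=\sqrt{\frac{\lambda_j}{2t}}.$$

The variable $(\lambda_j\xi_j)^{1/3}$ has density proportional to $y^{3q}e^{-y^3}$. The arithmetic–geometric mean inequality gives $U''=3y+3y+3q/y^2\ge9q^{1/3}$. Therefore

$$z_j'(t)\ge3q^{1/6}\frac{d}{dt}(\lambda_jt)^{1/3}=\sqrt{\frac{\lambda_j}{t}}\Big(\frac{q}{\lambda_jt}\Big)^{1/6}.$$

Taking reciprocals gives the two bounds. ∎

### EC.2.2. The Square-Root Law and Its Sharpness

**Proof of Theorem 1.** Every $\mathcal M$-policy is a $\mathcal J$-policy, so $\alpha^*\le\alpha_{\mathcal M}$. The upper bound is trivial if $\varepsilon\ge3/2$ or $\alpha_{\mathcal M}=0$. Otherwise it follows from the stronger inequality, which we now prove. The only numerical fact needed is

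$$\gamma^2\ge\frac{\varphi(-0.6)^2}{\Phi(-0.6)}>\frac{0.333^2}{0.275}>0.4.$$

Put

$$\beta=(1-\varepsilon/3)\,\alpha_{\mathcal M},\qquad\alpha=(1-2\varepsilon/3)\,\beta,\qquad t_0=A/\beta.$$

By Lemma 1(i), it suffices to show that $V_{\mathcal J}(\alpha)\le G_0$. Call $j\in\mathcal N$ *heavy* if $w_j>\beta$.

*Case 1: Some heavy item has $Q_j/\lambda_j\le A/\alpha$.* Discard the cost of all other items and apply Jensen's inequality. Since $w_j>\alpha$ and $\mathbb E\xi_j=Q_j/\lambda_j$,

$$\begin{aligned}V_{\mathcal J}(\alpha)&\le\alpha\tau+\int_\tau^\infty\mathbb E\,(\alpha-w_j\mathbf 1\{\xi_j\le t\})^+dt\\&=\alpha\tau+\alpha\int_\tau^\infty(1-F_j(t))\,dt\\&=\frac{\alpha Q_j}{\lambda_j}+\alpha\int_0^\tau F_j(t)\,dt\;\le\; G_0.\end{aligned}$$

*Case 2: Every heavy item has $Q_j/\lambda_j>A/\alpha$.* We apply Lemma 2 with $\delta_1=2\varepsilon\beta/3$ and $\delta_2=\varepsilon A/3$. Note that

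$$\ell(t):=\delta_1t+\delta_2=\varepsilon\beta\,\frac{2t+t_0}{3},\qquad\gamma\sqrt{\bar b\beta}=\varepsilon\beta\sqrt{t_0},\qquad\frac{w_j}{\sqrt{\lambda_j}}=\sqrt{b_jw_j}.$$

To verify (3), first let $j$ be heavy. Then $1/\lambda_j=b_j/w_j\le\bar b/\beta=\varepsilon^2t_0/\gamma^2$, and so

$$\frac{Q_j-1/3}{\lambda_j}\ge t_0\Big[\frac1{1-2\varepsilon/3}-\frac{\varepsilon^2}{3\gamma^2}\Big]\ge t_0.$$

The last inequality is equivalent to $\varepsilon(1-2\varepsilon/3)\le2\gamma^2$, which holds because the left side never exceeds $3/8$.

If $w_j\Phi(\zeta)\le\beta$, the definition of $\gamma$ gives $\sqrt{w_j}\,\varphi(\zeta)\le\gamma\sqrt\beta$. The second bound of Lemma 3 and the arithmetic–geometric mean inequality now yield

$$\frac{w_j\varphi(\zeta)}{z_j'(t)}\le\gamma\sqrt{\bar b\beta t}\,\Big(\frac t{t_0}\Big)^{1/6}=\varepsilon\beta\,t^{2/3}t_0^{1/3}\le\ell(t).$$

Next let $j\in\mathcal N$ have $w_j\le\beta$. Using $\varphi\le1/\sqrt{2\pi}$, the first bound of Lemma 3, and $\gamma^2>0.4>9/(8\pi)$,

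$$\frac{w_j\varphi(\zeta)}{z_j'(t)}\le\sqrt{\frac{\bar b\beta t}{\pi}}=\frac{\varepsilon\beta\sqrt{t\,t_0}}{\gamma\sqrt\pi}\le\varepsilon\beta\,\frac{2\sqrt{2t\,t_0}}3\le\ell(t).$$

Thus (3) holds. Lemma 2, Lemma 1(i) and (ii), and $G_0\ge A$ give

$$V_{\mathcal J}(\alpha)\le V_{\mathcal M}(\beta)+\frac{\varepsilon A}3\le\Big(1-\frac\varepsilon3\Big)G_0+\frac{\varepsilon A}3\le G_0,$$

as required. ∎

**Proof of Proposition 1.** The upper bound is Theorem 1. For the lower bound, let $z^*$ maximize $\varphi/\sqrt\Phi$. A maximizer exists because this function tends to zero at $\pm\infty$. Put $p=\Phi(z^*)$. Numerically, $z^*\approx-0.612$ and $p\approx0.270$.

Take one item with $\lambda=b=1$, $A=a$, and $Q=\lceil a/p\rceil$, so that $a/Q=p+O(1/Q)$. Ordering at the moment of sell-out shows that

$$\alpha^*\le\frac{a+\tau}{Q+\tau}\le\frac{a+\tau}{Q}.$$

Equation (2) reads $P(D(T^*)\ge Q+1)=a/Q$. Together with the identity $\mathbb E(D(T)-Q)^+=TP(D(T)\ge Q)-QP(D(T)\ge Q+1)$, it gives

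$$C_F^*\ge C_F(T^*)=P(D(T^*)\ge Q)=\frac aQ+P(D(T^*)=Q).$$

Equation (2) also says that $T^*$ is the $(a/Q)$-quantile of a sum of $Q+1$ independent unit exponentials. The Berry–Esseen theorem therefore gives $T^*=Q+z^*\sqrt Q+O(1)$. By Stirling's formula,

$$P(D(T^*)=Q)=\frac{\varphi(z^*)}{\sqrt Q}+O\Big(\frac1Q\Big).$$

It follows that

$$1-\frac{\alpha^*}{C_F^*}\ge\frac{\varphi(z^*)}{p\sqrt Q}-O\Big(\frac1Q\Big)=\frac\gamma{\sqrt a}-O\Big(\frac1a\Big).$$

For $J>1$, add items with $b_j=1$ and arbitrarily small demand rates. This raises each of $\alpha^*$ and $C_F^*$ by at most the sum of the added $w_j$. ∎

## EC.3. Proofs for the Absolute Value of Monitoring

We show that the value of the best deterministic plan, recomputed in every state, satisfies the dynamic programming inequality of the monitored problem with the cost level lowered by half a jump.

**Proof of Theorem 2.** Let $\Delta=\max_{j\in\mathcal N}\Delta_j>0$ and $\beta=\alpha_{\mathcal M}$. We may assume that $\beta>\Delta/2$. We claim that for every $K<\infty$ and every deterministic nondecreasing function $d$ on $[0,K]$,

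$$\int_0^K\mathbb E\Big(\beta-\frac\Delta2-d(s)-Y_{\mathcal N}(s)\Big)^+ds\le\int_0^K(\beta-d(s)-m_{\mathcal N}(s+\tau))^+ds. \tag{EC.5}$$

Given the claim, condition on the monitored demands, take $d=Y_{\mathcal M}$, and let $K\to\infty$. This yields $V_{\mathcal J}(\beta-\Delta/2)\le V_{\mathcal M}(\beta)\le G_0$, and Lemma 1(i) gives the theorem.

To prove (EC.5), we may assume by $L^1$ approximation that $d$ is continuously differentiable with $d'>0$. For an integer vector $\boldsymbol i=(i_j)_{j\in\mathcal N}$ with $i_j\le Q_j$, define

$$h_{\boldsymbol i}(u)=\sum_{j\in\mathcal N}w_jP(D_j(u+\tau)\ge i_j),\qquad\Psi(s,\boldsymbol i)=\int_s^K(\beta-d(t)-h_{\boldsymbol i}(t-s))^+dt.$$

Fix $s$ and $\boldsymbol i$. For $t\in[s,K]$, write

$$x(t)=\beta-d(t)-h_{\boldsymbol i}(t-s),\qquad e_j(t)=h_{\boldsymbol i^{-j}}(t-s)-h_{\boldsymbol i}(t-s).$$

Then $e_j(t)=w_jP(D_j(t-s+\tau)=i_j-1)$. Conditioning on $D_j(t-s)$ shows that $0\le e_j(t)\le\Delta$. Differentiating the Poisson tails shows that

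$$\sum_{j\in\mathcal N}\lambda_je_j(t)=h_{\boldsymbol i}'(t-s)\le-x'(t).$$

The function $x$ is strictly decreasing and so has at most one zero. We may therefore differentiate $\Psi$ under the integral sign. We obtain

$$\frac{\partial\Psi}{\partial s}=-x(s)^++\int_s^K\mathbf 1\{x>0\}\sum_{j\in\mathcal N}\lambda_je_j\,dt,$$

$$\Psi(s,\boldsymbol i^{-j})-\Psi(s,\boldsymbol i)=-\int_s^K\mathbf 1\{x>0\}\min\{e_j,x\}\,dt.$$

For $x>0$ and $0\le e\le\Delta$, we have $e-\min\{e,x\}\le e\,(1-x/\Delta)^+$. Consequently,

$$\begin{aligned}\frac{\partial\Psi}{\partial s}+\sum_{j\in\mathcal N}\lambda_j\big[\Psi(s,\boldsymbol i^{-j})-\Psi(s,\boldsymbol i)\big]&\le-x(s)^++\int_s^K\mathbf 1\{x>0\}\Big(1-\frac x\Delta\Big)^+(-x')\,dt\\&\le-x(s)^++\int_0^{x(s)^+}\Big(1-\frac y\Delta\Big)^+dy\\&\le-x(s)^++\min\{x(s)^+,\Delta/2\}\\&=-\big(\beta-\Delta/2-d(s)-h_{\boldsymbol i}(0)\big)^+.\end{aligned}$$

Apply Dynkin's formula on $[0,K]$ to $\Psi(s,\boldsymbol I(s))$, where $I_j(s)=Q_j-D_j(s)$. We have $h_{\boldsymbol I(s)}(0)=Y_{\mathcal N}(s)$ and $\Psi(K,\cdot)=0$, while $\Psi(0,\boldsymbol I(0))$ is the right side of (EC.5). This proves the claim. ∎

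**Proof of Proposition 2.** Take $\tau=0$, $A=1/2$, and $J$ items with $Q_j=1$, $\lambda_j=1/J$, and $b_j=J$. Then $\Delta_j=1$ for all $j$. Ordering at the first demand loses no sales and gives mean cycle length 1, so $\alpha^*\le1/2$.

For fixed $\beta\in(0,1)$, as $J\to\infty$,

$$V_\emptyset(\beta)=\int_0^\infty\big(\beta-J(1-e^{-t/J})\big)^+dt\ \downarrow\ \frac{\beta^2}2<G_0.$$

By Lemma 1(i), $C_F^*\ge\beta$ for all large $J$. Letting $\beta\uparrow1$ shows that the supremum is at least $1/2$. Theorem 2 gives the reverse inequality. ∎

## EC.4. Proofs for the Implications for Implementation

**Proof of Corollary 1.** As $T\to\infty$,

$$T\Big(C_F(T)-\sum_jw_j\Big)=A-\sum_jb_j\,\mathbb E\min\{D_j(T),Q_j\}\ \longrightarrow\ A-\sum_jb_jQ_j<0.$$

Hence $\alpha^*\le C_F^*<\sum_jw_j$. Lemma 1(iii) with $\mathcal M=\mathcal J$ shows that the policy costs at most $C_F^*$. Theorems 1 and 2 with $\mathcal M=\emptyset$ give the stated bounds. ∎

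**Proof of Proposition 3.** For $\tau=0$, the levels of SGE are

$$\alpha_G=\min_{T>0}\frac{G(\boldsymbol Q-T\boldsymbol\lambda)}{T},\qquad\alpha_{\hat g}=\min_{N\ge1}\frac{\Lambda A+\sum_{n=0}^N\hat g(\boldsymbol Q-n\boldsymbol\lambda/\Lambda)}{N}.$$

Here $\Lambda=\sum_j\lambda_j$, $G(\boldsymbol i)=A+\sum_jb_j(-i_j)^+$, and $\hat g(\boldsymbol i)=\sum_jw_j\mathbf 1\{i_j\le0\}$, with these formulas also used at fractional states.

Taking $T=1$ gives $\alpha_G\le A$. Taking $N=J-1$ gives $\alpha_{\hat g}\le JA/(J-1)<A+1$. In this instance $\hat g$ counts the empty items, so both policies order no later than the $(A+1)$st sell-out. Their mean cycle lengths are therefore at most

$$\sum_{k=0}^A\frac1{J-k}\le\frac{A+1}{J-A}.$$

Their costs are thus at least $A(J-A)/(A+1)\ge(J-A)/2$.

Finally, $m_{\mathcal J}(t)\le Jt$ implies $C_F(T)\le A/T+JT/2$. Minimizing over $T$ gives $C_F^*\le\sqrt{2AJ}$. ∎
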